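# Finite convergence from noisy evaluations for variational inequalities under weak sharp condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a monotone, $L$-Lipschitz variational inequality in $\mathbb R^n$ whose solution set is weakly sharp with modulus $\alpha$ and is at distance at most $D$ from the starting point. Each evaluation of the operator carries fresh sub-Gaussian noise of size $\sigma$ in every direction. We prove that a smoothed extragradient method returns an exact solution with probability at least $1-\delta$ after an expected number
$$O\Big(\kappa+\frac{\sigma^2}{\alpha^2}\Big((\gamma^2+\ln\ln\kappa)\ln\kappa+\ln\frac1\delta\Big)\Big)$$
of evaluations. Here $\kappa=LD/\alpha\ge16$, the number $\gamma$ bounds a Gaussian width of the feasible directions at the solution set, and all these parameters are known to the method. If the solution is unique and is a nondegenerate vertex of a polyhedron, one can take $\gamma^2=O(\ln n)$, whereas estimates based on the variance of the noise contain the factor $n$. For large $\kappa$, $\gamma^2\ge16\ln\ln\kappa$ and $\delta\le1/4$, the term containing $\sigma$ is optimal among all methods, up to an absolute constant. A high-dimensional example shows that the classical extragradient and Popov methods pay $\kappa$ in place of $\ln\kappa$ in this term.

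**Keywords** Variational inequality · Extragradient method · Weak sharpness · Finite convergence · Stochastic oracle · Gaussian width

**Mathematics Subject Classification** 47J20 · 49J40 · 62L20 · 90C60

## 1 Introduction

Variational inequalities (VIs) give a common form to constrained minimization, saddle point and equilibrium problems (Facchinei and Pang 2003). For monotone Lipschitz operators, the standard solvers are the extragradient method of Korpelevich (1976) and its relatives (Popov 1980; Tseng 2000; Nesterov 2007). In general, these methods reach a solution only in the limit.

Weak sharpness makes exact solution possible. The notion is due to Burke and Ferris (1993) for minimization and to Marcotte and Zhu (1998) for VIs. Al-Homidan et al. (2016) used it to prove finite termination of proximal and projection methods. Trinh et al. (2022) showed that the extragradient, forward–backward–forward and Popov methods, with suitable steps of order $1/L$, reach the solution set in $O(\kappa^2)$ iterations. Here $\kappa=LD/\alpha$, where $L$ is the Lipschitz constant, $\alpha$ is the modulus of weak sharpness and $D$ bounds the initial distance to the solution set. Their test of tightness is a constant operator, for which one long step suffices. All these results use exact values of the operator.

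Less is known when the values are noisy. Under weak sharpness, Iusem et al. (2019) and Kannan and Shanbhag (2019) obtained rates for the mean and mean squared distance to the solution set. The former also showed that, after finitely many iterations, an auxiliary stochastic program with a linear objective solves the VI. Law et al. (2022) proved concentration bounds for sharp problems. Dual averaging reaches sharp equilibria, and identifies active constraints, after an almost surely finite time (Mertikopoulos and Zhou 2019; Duchi and Ruan 2021). Sample average approximations of sharp problems are exact with high probability (Shapiro and Homem-de-Mello 2000), but they reuse each sampled scenario at many points, which fresh noise does not allow.

The Euclidean estimates for stochastic approximation depend on the second moment of the whole noise vector. This is $n\sigma^2$ for noise of size $\sigma$ in each of $n$ directions. On special sets such as the simplex, a non-Euclidean prox-function reduces the factor $n$ to logarithms (Juditsky et al. 2011). Such a function must be chosen in advance, while the geometry that matters under weak sharpness is that of the feasible set at the unknown solution.

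In this paper, we determine how many noisy evaluations an exact solution costs when the noise is the dominant difficulty. For a weakly sharp monotone Lipschitz VI on any closed convex subset of $\mathbb R^n$, we give a method that finds a solution with probability at least $1-\delta$ after an expected number
$$O\Big(\kappa+\frac{\sigma^2}{\alpha^2}\Big((\gamma^2+\ln\ln\kappa)\ln\kappa+\ln\frac1\delta\Big)\Big)\tag{1}$$
of evaluations with sub-Gaussian noise. The method is given $L,D,\alpha,\sigma$ and a bound $\gamma$ on a Gaussian width defined in Sect. 2. It can be implemented with polynomially many Euclidean projections, which are not counted in (1). One can always take $\gamma^2=n$. On a polyhedron whose active constraints at some solution are linearly independent, one can take $\gamma^2$ of order $\ln n$ plus the dimension of the solution set.

We also prove that no method improves the second term of (1) by more than a constant factor, provided that $\kappa$ is large, $\gamma^2\ge16\ln\ln\kappa$ and $\delta\le1/4$. In particular, the factor $\ln\kappa$ is necessary, although it is absent for constant operators. We do not claim that the additive term $\kappa$ is optimal.

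The method combines the dual extrapolation of Nesterov (2007) with Gaussian smoothing of a conjugate function, a device from online learning (Abernethy et al. 2014; Suggala and Netrapalli 2020). Letting a simulated perturbation stand for future noise is the random playout idea of Rakhlin et al. (2012). Gaussian widths of cones are standard in signal recovery (Chandrasekaran et al. 2012). Widths of the whole feasible set were recently used for noiseless convex minimization by Martínez-Rubio and Guzmán (2026) and Loginov et al. (2026). The point here is that weak sharpness pays for the smoothing at a rate set by the width at the solution. The lower bound uses the information-theoretic approach of Raginsky and Rakhlin (2011) on a family that hides one choice at each of about $\ln\kappa$ scales, in the spirit of noisy binary search (Karp and Kleinberg 2007).

Section 2 collects definitions and auxiliary facts. Section 3 introduces the smoothed extragradient method and proves its finite convergence. Section 4 adds a stopping test and establishes (1). The lower bound is proved in Sect. 5, and Sect. 6 compares the method with the classical ones on an example.

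## 2 Preliminaries

Let $C\subset\mathbb R^n$ be a closed convex set with more than one point. We write $P_C$, $T_C$ and $N_C$ for its metric projection, tangent cone and normal cone. Throughout, $F:C\to\mathbb R^n$ is

- monotone: $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in C$;
- $L$-Lipschitz: $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in C$.

The problem VI$(C,F)$ asks for $x^*\in C$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in C$. Its solution set $C^*$ is closed and convex, and we assume that it is nonempty. Following Marcotte and Zhu (1998), $C^*$ is *weakly sharp* if $-F(x^*)$ is interior to $\bigcap_{x\in C^*}[T_C(x)\cap N_{C^*}(x)]^\circ$ for every $x^*\in C^*$, where $^\circ$ denotes the polar cone.

**Theorem 2.1** (Al-Homidan et al. 2016, Theorem 2) *If $F$ is monotone and $C^*$ is weakly sharp, then there is $\alpha>0$ such that*
$$\langle F(x),x-P_{C^*}(x)\rangle\ge\alpha\operatorname{dist}(x,C^*)\quad\text{for all }x\in C.\tag{2}$$

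We call such an $\alpha$ a *modulus*. Only (2) will be used. We are given $x_0\in C$ and $D\ge\operatorname{dist}(x_0,C^*)$, and we enlarge $D$ if necessary so that $\kappa=LD/\alpha\ge16$. Constants in $O(\cdot)$ are absolute. For $p\in C^*$, put
$$\ell_p(z)=\langle F(p),z-p\rangle .$$
Then $\ell_p\ge0$ on $C$. Also $\ell_p=0$ on $C^*$, since $\ell_p(q)\le\langle F(q),q-p\rangle\le0$ for $q\in C^*$.

**Lemma 2.1** *For $p\in C^*$, $\nu\in N_{C^*}(p)$ and $z\in C$,*
$$\alpha\langle\nu,z-p\rangle\le\|\nu\|\,\ell_p(z).\tag{3}$$
*In particular, $\ell_p(z)\ge\alpha\|z-p\|$ when $p=P_{C^*}(z)$.*

*Proof* For $0<t\le1$, let $z_t=p+t(z-p)$ and $q_t=P_{C^*}(z_t)$. Since $\|z_t-q_t\|\le t\|z-p\|$ and $\ell_p(q_t)=0$, inequality (2) gives
$$\alpha\|z_t-q_t\|\le\langle F(z_t),z_t-q_t\rangle\le t\ell_p(z)+Lt^2\|z-p\|^2 .$$
Moreover, $t\langle\nu,z-p\rangle\le\langle\nu,z_t-q_t\rangle\le\|\nu\|\|z_t-q_t\|$. Combine the two estimates, divide by $t$ and let $t\to0$. The last statement is the case $\nu=z-p$. □

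From now on, $\xi$ is a standard Gaussian vector in $\mathbb R^n$. Define
$$h(u)=\sup\Big\{\frac{\max\{0,\langle u,z-p\rangle\}}{\|z-p\|+\ell_p(z)/\alpha}:\ p\in C^*,\ z\in C,\ z\ne p\Big\}.$$
This function is convex, positively homogeneous and 1-Lipschitz, and
$$\langle u,z-p\rangle\le h(u)\big(\|z-p\|+\ell_p(z)/\alpha\big)\quad\text{for }p\in C^*,\ z\in C.\tag{4}$$
We call $\mathbb Eh(\xi)$ the *width* of the problem, and we let $\gamma$ be any upper bound for it. The width never exceeds $\sqrt n$.

**Lemma 2.2**

(a) *If $T_C(p_0)$ is generated by $N$ vectors for some $p_0\in C^*$, then the width is at most $\sqrt{\dim C^*}+\sqrt{2\ln(N+1)}$.*

(b) *If $p\in C^*$ and $Z$ is a square integrable function of $\xi$ with values in $C$, then*
$$\mathbb E\langle\xi,Z-p\rangle\le2(\gamma+1)\Big((\mathbb E\|Z-p\|^2)^{1/2}+\ell_p(\mathbb EZ)/\alpha\Big).\tag{5}$$

*Proof* (a) Let $S=\operatorname{span}(C^*-C^*)$ and let $Q$ be the orthogonal projection onto $S^\perp$. Let $u_i$ be the nonzero images of the generators under $Q$, normalized to length one. Take $p\in C^*$ and $z\in C$. We have $F(p)\in S^\perp\subset N_{C^*}(p)$ and $Q(z-p)=Q(z-p_0)$. Hence (3) gives
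$$\langle F(p),Q(z-p_0)\rangle=\ell_p(z)\ge\alpha\|Q(z-p_0)\|.$$
By homogeneity and continuity, $\langle F(p),u_i\rangle\ge\alpha$ for all $i$. Writing $Q(z-p)=\sum c_iu_i$ with $c_i\ge0$, we get $\sum c_i\le\ell_p(z)/\alpha$. Therefore $h(\xi)\le\|\xi-Q\xi\|+\max\{0,\max_i\langle\xi,u_i\rangle\}$. Taking expectations proves (a).

(b) The function
$$\rho(u)=\sup_{z\in C\setminus\{p\}}\frac{\max\{0,\langle u,z-p\rangle-2\gamma\ell_p(z)/\alpha\}}{\|z-p\|}$$
is 1-Lipschitz, so $\operatorname{Var}\rho(\xi)\le1$ by the Gaussian Poincaré inequality. By (4), $\rho(\xi)\le2\gamma$ whenever $h(\xi)\le2\gamma$, and this event has probability at least $1/2$. A mean and a median differ by at most one standard deviation. Thus $\mathbb E\rho(\xi)\le2\gamma+1$ and $(\mathbb E\rho(\xi)^2)^{1/2}\le2\gamma+2$. Now take expectations in
$$\langle\xi,Z-p\rangle\le\rho(\xi)\|Z-p\|+2\gamma\ell_p(Z)/\alpha,$$
using the Cauchy–Schwarz inequality and the fact that $\ell_p$ is affine. □

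Part (a) applies with $N\le2n$ when $C$ is a polyhedron whose active constraints at $p_0$ are linearly independent.

We turn to the noise. For an integrable random vector $\zeta$, write $\zeta\preceq s$ if
$$\mathbb Ef(\zeta)\le\mathbb Ef(s\xi)\quad\text{for every convex }f:\mathbb R^n\to\mathbb R.\tag{6}$$
An *evaluation* at $x\in C$ returns $F(x)+\zeta$, where $\zeta\preceq\sigma$ conditionally on $x$ and on the whole past. This covers $N(0,\sigma^2I)$ noise. By the next theorem, it also covers all sub-Gaussian noise.

**Theorem 2.2** (van Handel 2025, Theorem 1.1) *There is an absolute constant $c$ with the following property. If $\mathbb E\zeta=0$ and $\mathbb P(|\langle v,\zeta\rangle|>t)\le2e^{-t^2/2}$ for all unit vectors $v$ and all $t\ge0$, then $\zeta\preceq c$.*

If $\zeta_1\preceq s_1$, and $\zeta_2\preceq s_2$ conditionally on $\zeta_1$, then two applications of (6) give $\zeta_1\pm\zeta_2\preceq(s_1^2+s_2^2)^{1/2}$. In particular, the mean $\hat F_m(x)$ of $m$ new evaluations at $x$ satisfies $\hat F_m(x)-F(x)\preceq\sigma/\sqrt m$.

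**Lemma 2.3** *Let $\zeta\preceq s$.*

(a) *With probability at least $1-\delta$, we have $h(\zeta)\le s\big(\gamma+\sqrt{2\ln(1/\delta)}\big)$.*

(b) *If $f\ge0$ is convex and differentiable, $\|\nabla f\|^2\le2f$, $b>0$ and $bs^2<1$, then*
$$\ln\mathbb Ee^{bf(\zeta)}\le\frac{b\,\mathbb Ef(s\xi)}{1-bs^2}.$$

*Proof* The functions $e^{bh}$ and $e^{bf}$ are convex, so it suffices to bound their expectations for $\zeta=s\xi$. We use the Gaussian logarithmic Sobolev and concentration inequalities (Boucheron et al. 2013, Theorems 5.4 and 5.5). The latter gives $\ln\mathbb Ee^{bh(s\xi)}\le bs\gamma+b^2s^2/2$, and (a) follows from Markov's inequality.

For (b), we follow Herbst's argument. Since $\sqrt{2f}$ is 1-Lipschitz, $H(b)=\ln\mathbb Ee^{bf(s\xi)}$ is finite for $bs^2<1$. The logarithmic Sobolev inequality and $\|\nabla f\|^2\le2f$ give $bH'-H\le b^2s^2H'$. Hence $(1/b-s^2)H(b)$ is nonincreasing. Its limit at $0$ is $\mathbb Ef(s\xi)$. □

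Finally, we introduce the smoothed projection and its potential. For $p\in C$, put
$$q_p(u,z)=\langle u-p,z-p\rangle-\tfrac12\|z-p\|^2=\tfrac12\|u-p\|^2-\tfrac12\|u-z\|^2,\qquad \varphi_p(u)=\max_{z\in C}q_p(u,z).$$
The maximum is attained at $P_C(u)$, and strong concavity gives
$$q_p(u,z)\le\varphi_p(u)-\tfrac12\|z-P_C(u)\|^2\quad\text{for }z\in C.\tag{7}$$
The function $\varphi_p$ is convex, with the 1-Lipschitz gradient $P_C(u)-p$. Its Bregman distance is
$$B(u,w)=\varphi_p(u)-q_p(u,P_C(w))=\varphi_p(u)-\varphi_p(w)-\langle P_C(w)-p,u-w\rangle .$$
By (7), $B(u,w)\ge\frac12\|P_C(u)-P_C(w)\|^2$. Consequently,
$$B(u+e,w)\le B(u,w)+\langle P_C(u)-P_C(w),e\rangle+\tfrac12\|e\|^2\le2B(u,w)+\|e\|^2.\tag{8}$$
For $t\ge0$, define
$$\Pi_t(u)=\mathbb EP_C(u+t\xi)\in C,\qquad\Phi_p(u,t)=\mathbb E\varphi_p(u+t\xi).$$
The function $\Phi_p$ is nondecreasing in $t$ and convex in $u$, with gradient $\Pi_t(u)-p$. By (7) with $z=p$, and by the addition rule for Gaussian vectors,
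$$\tfrac12\|\Pi_t(u)-p\|^2\le\Phi_p(u,t),\qquad\mathbb E\Phi_p(u+s\xi,t)=\Phi_p\big(u,\sqrt{t^2+s^2}\big).\tag{9}$$
Note also that $\Phi_p(u,t)-\Phi_{p'}(u,t)+\langle u,p-p'\rangle$ depends on neither $u$ nor $t$.

## 3 Smoothed extragradient method

Fix $\delta\in(0,1)$ and set
$$\lambda=\frac1{4L},\quad\varepsilon=\frac{\lambda\alpha}{16},\quad J=\lceil\log_2(4\kappa)\rceil,\quad\delta_0=\frac\delta{4J+3},\quad g=\gamma+\sqrt{2\ln\frac1{\delta_0}},\quad m^*=\frac{10^6\sigma^2g^2}{\alpha^2}.$$
We have not optimized the constants. The notation $x\approx z$ means that $x$ is any point of $C$ with $\|x-z\|\le\varepsilon$.

The method stores a vector $u\in\mathbb R^n$, a smoothing radius $t\ge0$ and an anchor $a\in C$. A *stage of order $j$* has the parameters
$$R=2^j\lambda\alpha,\qquad\theta=2^{-j-1},\qquad\tau=\frac R{160g},\qquad m=1+\lfloor\theta m^*\rfloor .$$
It performs $K=21/\theta$ iterations $(u,t)\mapsto(u^+,t^+)$ of the form
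$$\begin{aligned}
x&\approx\Pi_t(u),\\
v&=(1-\theta)u+\theta a,\qquad t^+=(1-\theta)t+\theta\tau,\\
y&\approx\Pi_{t^++\theta\tau}\big(v-\lambda\hat F_m(x)\big),\\
u^+&=v-\lambda\hat F_m(y).
\end{aligned}\tag{10}$$
The whole method starts from $u=a=x_0$ and $t=0$, and proceeds as follows.

1. Run the stages of orders $0,1,\dots,J-1$, keeping $a=x_0$.
2. Run the stages of orders $J,J-1,\dots,0$. After each of them, choose a new anchor $a\approx\Pi_t(u)$.
3. Return $P_C(a-\lambda\hat F_m(a))$ with $m=1+\lfloor m^*\rfloor$.

The pair $(u,t)$ is carried from each stage to the next. The first part builds up the smoothing, and the second part brings the anchor close to $C^*$. We begin by showing that the third part then gives an exact solution.

**Lemma 3.1** *Let $0<\lambda\le1/(4L)$, $a\in C$, $\operatorname{dist}(a,C^*)\le\lambda\alpha/2$ and $h(-\zeta)\le\alpha/8$. Then $z=P_C(a-\lambda(F(a)+\zeta))$ belongs to $C^*$.*

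*Proof* Let $p=P_{C^*}(a)$. By the characterization of the projection, (3), (4) and $\|F(a)-F(p)\|\le\alpha/8$,
$$\|z-p\|^2\le\langle a-p-\lambda F(a)-\lambda\zeta,z-p\rangle\le\lambda\big(\tfrac12-1+\tfrac18\big)\ell_p(z)+\tfrac{\lambda\alpha}4\|z-p\|.$$
Thus $\|z-p\|\le\lambda\alpha/4$. Let $q=P_{C^*}(z)$. Then $\|q-p\|\le\lambda\alpha/4$, so $\|F(a)-F(q)\|\le3\alpha/16$. Using (4) and $\ell_q(z)\ge\alpha\|z-q\|$, we obtain
$$\langle F(a)+\zeta,z-q\rangle\ge\tfrac78\ell_q(z)-\big(\tfrac3{16}+\tfrac18\big)\alpha\|z-q\|\ge\tfrac9{16}\alpha\|z-q\|.$$
On the other hand, $\langle p-z,z-q\rangle\le0$, and hence
$$\lambda\langle F(a)+\zeta,z-q\rangle\le\langle a-z,z-q\rangle\le\langle a-p,z-q\rangle\le\tfrac12\lambda\alpha\|z-q\|.$$
The last two displays force $z=q$. □

Within a stage, put $r=R/16$. The parameters satisfy
$$\lambda=\frac{2\theta R}\alpha,\qquad\varepsilon=2\theta r\le r,\qquad10\tau g=r,\qquad\frac{9\lambda^2\sigma^2}m\le\theta\tau^2,\qquad t^+\ge\frac\tau4.\tag{11}$$
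Only the last relation needs an argument. It holds in the first stage because $\theta=1/2$ there. Every stage ends with $t\ge\tau/2$, and $\tau$ at most doubles between stages. Since $t^+$ lies between $t$ and $\tau$, the relation persists.

For $p\in C^*$, let $c_p=0$ if $p=P_{C^*}(a)$ and $\|a-p\|\le R$, and let $c_p=\|a-p\|$ otherwise. Put
$$G_p=c_p^2+4r^2,\qquad V_p=\Phi_p(u,t),\qquad V_p^+=\Phi_p(u^+,t^+),\qquad\beta=\frac1{144\tau^2}.$$
The next lemma replaces the usual Fejér inequality. The norm of the noise does not appear in it.

**Lemma 3.2** *Consider one iteration (10), and let $\zeta_1=\hat F_m(x)-F(x)$ and $\zeta_2=\hat F_m(y)-F(y)$. There are random variables $M_p$ such that, for all $p,p'\in C^*$,*
$$V_p^+\le(1-\theta)V_p+\theta G_p+M_p,\qquad M_p-M_{p'}=\lambda\langle\zeta_2,p-p'\rangle.\tag{12}$$
*If $p$ is determined before the iteration, then, conditionally on the past,*
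$$\ln\mathbb Ee^{\beta M_p}\le\tfrac12\beta\theta(V_p+G_p).\tag{13}$$

*Proof* We write $\mathbb E_\xi$ for integration over the smoothing variable alone.

*Step 1.* Let $Z$ be as in Lemma 2.2(b), let $\bar z=\mathbb E_\xi Z$, and let $0\le b\le5\tau$. We claim that
$$\theta\,\mathbb E_\xi q_p(a+b\xi,Z)-\lambda\ell_p(\bar z)+\tfrac\varepsilon4\|\bar z-p\|+\tfrac12\varepsilon^2\le\theta G_p.\tag{14}$$
Put $\omega=(\mathbb E_\xi\|Z-p\|^2)^{1/2}\ge\|\bar z-p\|$. Since $g\ge\gamma+1$, (5) and (11) give $b\,\mathbb E_\xi\langle\xi,Z-p\rangle\le r(\omega+\ell_p(\bar z)/\alpha)$. So the left side of (14), divided by $\theta$, is at most
$$\big[\langle a-p,\bar z-p\rangle-R\ell_p(\bar z)/\alpha\big]+\tfrac32r\omega-\tfrac12\omega^2+r^2 .$$
The bracket is at most $c_p\omega$. This follows from (3) in the first case of the definition of $c_p$, and from the Cauchy–Schwarz inequality in the second. Maximizing over $\omega$ gives $\frac12(c_p+\frac32r)^2+r^2\le G_p$, as claimed.

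*Step 2.* Put $w=v-\lambda F(x)$, $t'=t^++\theta\tau$, $e=\lambda(F(x)-F(y))$, and
$$U=u+t\xi,\qquad U^+=u^++t^+\xi,\qquad W=w-\lambda\zeta_1+t'\xi,$$
$$U_1=w-\lambda\zeta_2+t^+\xi,\qquad U_2=w-2\lambda\zeta_1+\tfrac\lambda2\zeta_2+t^+\xi .$$
Let $Y=P_C(W)$, $\bar y=\mathbb E_\xi Y$ and $\bar x=\Pi_t(u)$, so that $x\approx\bar x$ and $y\approx\bar y$. By definition, $\varphi_p(U^+)=q_p(U^+,Y)+B(U^+,W)$. Since
$$U^+=(1-\theta)U+\theta(a+\tau\xi)-\lambda(F(y)+\zeta_2)$$
and $q_p$ is affine in its first argument, (7) and $\theta\le1/2$ give
$$q_p(U^+,Y)\le(1-\theta)\varphi_p(U)-\tfrac14\|Y-P_C(U)\|^2+\theta q_p(a+\tau\xi,Y)-\lambda\langle F(y)+\zeta_2,Y-p\rangle .$$
Next, $U^+=U_1+e$ and $U_1+U_2-2W=-\frac\lambda2\zeta_2-2\theta\tau\xi$. By (8) and $B\ge0$,
$$\begin{aligned}
B(U^+,W)&\le2B(U_1,W)+2B(U_2,W)+\|e\|^2\\
&=2\big[\varphi_p(U_1)+\varphi_p(U_2)-2\varphi_p(W)\big]+\langle\lambda\zeta_2+4\theta\tau\xi,Y-p\rangle+\|e\|^2 .
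\end{aligned}$$
Adding these estimates and integrating over $\xi$, we find
$$V_p^+\le(1-\theta)V_p+\theta\,\mathbb E_\xi q_p(a+5\tau\xi,Y)-\lambda\langle F(y),\bar y-p\rangle+\|e\|^2-\tfrac14\|\bar x-\bar y\|^2+M_p,$$
where
$$M_p=2\Big[\Phi_p(w-\lambda\zeta_2,t^+)+\Phi_p\big(w-2\lambda\zeta_1+\tfrac\lambda2\zeta_2,t^+\big)-2\Phi_p(w-\lambda\zeta_1,t')\Big].$$
Since $\lambda L=1/4$, Lipschitz continuity and monotonicity yield
$$\|e\|^2\le\tfrac18\|\bar x-\bar y\|^2+\tfrac12\varepsilon^2,\qquad-\lambda\langle F(y),\bar y-p\rangle\le-\lambda\ell_p(\bar y)+\tfrac\varepsilon4\|\bar y-p\|.$$
Now (14) proves the inequality in (12). The identity in (12) follows from the observation after (9).

*Step 3.* Condition on the past, including $x$. Put $\Psi=\Phi_p(w,t')$, $Z=P_C(w+t'\xi)$ and $\bar z=\mathbb E_\xi Z$. We have
$$w+t'\xi=(1-\theta)U+\theta(a+2\tau\xi)-\lambda F(x).$$
Expanding $\Psi=\mathbb E_\xi q_p(w+t'\xi,Z)$ as in Step 2 gives
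$$\Psi\le V_p+\theta\,\mathbb E_\xi q_p(a+2\tau\xi,Z)-\lambda\ell_p(\bar z)+\tfrac14(\varepsilon+\|\bar x-p\|)\|\bar z-p\|.$$
By (14) and (9), $\Psi\le V_p+\theta G_p+\frac14(V_p+\Psi)$. Hence
$$\Psi\le2(V_p+G_p).\tag{15}$$
By convexity of $\Phi_p(\cdot,t')$, we have $M_p\le2(A_1+A_2+A_3)$, where
$$A_1=\Phi_p(w-\lambda\zeta_2,t^+)-\Psi,\quad A_2=\Phi_p\big(w-2\lambda\zeta_1+\tfrac\lambda2\zeta_2,t^+\big)-\Psi,\quad A_3=\langle\bar z-p,2\lambda\zeta_1\rangle .$$
Let $s^2=\theta\tau^2/2$. By (11), each of the three noise vectors in this display is $\preceq s$, and $(t^+)^2+s^2\le(t')^2$. By (9), the function $f=\Phi_p(w+\cdot,t^+)$ satisfies the assumptions of Lemma 2.3(b), and $\mathbb Ef(s\xi)\le\Psi$. Thus, for $b>0$ with $bs^2\le1/2$,
$$\ln\mathbb Ee^{bA_i}\le\frac{b\Psi}{1-bs^2}-b\Psi\le2b^2s^2\Psi\qquad(i=1,2).$$
The bound $2b^2s^2\Psi$ also holds for $A_3$, by (6) and $\|\bar z-p\|^2\le2\Psi$. We may take $b=6\beta$. Hölder's inequality then gives $\ln\mathbb Ee^{\beta M_p}\le72\beta^2s^2\Psi=\frac14\beta\theta\Psi$. Together with (15), this is (13). □

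The solution nearest to the anchor may change between stages. We therefore control the potential for all solutions at once.

**Lemma 3.3** *Suppose that, at the start of a stage,*
$$\Phi_p(u,t)\le100\big(R^2+\|a-p\|^2\big)\quad\text{for all }p\in C^*.\tag{16}$$
*With conditional probability at least $1-2\delta_0$, the following statements hold at its end, before the anchor is changed.*

(a) *$\Phi_p(u,t)\le R^2+5\|a-p\|^2$ for all $p\in C^*$.*

(b) *If $\operatorname{dist}(a,C^*)\le R$, then every $a^+\approx\Pi_t(u)$ satisfies $\|a^+-P_{C^*}(a)\|\le R/2$.*

*Proof* Condition on the past at the start of the stage, index its iterations by $k=0,\dots,K-1$, and let $p_0=P_{C^*}(a)$. Define
$$Q_0=V_{p_0,0},\qquad Q_{k+1}=(1-\theta)Q_k+\theta G_{p_0}+M_{p_0,k}.$$
By (12), $V_{p_0,k}\le Q_k$. By (13) and Jensen's inequality,
$$\ln\mathbb Ee^{\beta Q_{k+1}}\le(1-\theta/2)\ln\mathbb Ee^{\beta Q_k}+\tfrac32\beta\theta G_{p_0}.$$
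Therefore $\ln\mathbb Ee^{\beta Q_K}\le\beta\big((1-\theta/2)^KQ_0+3G_{p_0}\big)$. We have
$$100(1-\theta/2)^K\le100e^{-21/2}\le\tfrac1{256},\qquad\beta^{-1}\ln(1/\delta_0)\le72\tau^2g^2\le r^2.$$
So Markov's inequality shows that, with probability at least $1-\delta_0$,
$$Q_K\le14r^2+\tfrac1{256}\|a-p_0\|^2+3c_{p_0}^2.\tag{17}$$
By (11), the vector $\bar\zeta=\lambda\sum_k(1-\theta)^{K-1-k}\zeta_{2,k}$ satisfies $\bar\zeta\preceq\tau$. By Lemma 2.3(a), $h(\bar\zeta)\le\tau g\le r$ with probability at least $1-\delta_0$. Assume that both events occur.

Let $p\in C^*$ and $\Delta=\|a-p\|$. Each of $\|a-p_0\|$, $\|p-p_0\|$, $c_p$ and $c_{p_0}$ is at most $\Delta$. Since $Q_0,G_{p_0}\ge0$, we have $\sum_k(1-\theta)^{K-1-k}M_{p_0,k}\le Q_K$. Iterating (12) thus gives
$$V_{p,K}\le(1-\theta)^KV_{p,0}+G_p+Q_K+\langle\bar\zeta,p-p_0\rangle .$$
The last term is at most $r\Delta$, by (4) and $\ell_{p_0}(p)=0$. Using (16) and (17), we get
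$$V_{p,K}\le19r^2+\big(4+\tfrac1{128}\big)\Delta^2+r\Delta\le R^2+5\Delta^2,$$
which proves (a).

In case (b), $c_{p_0}=0$ and (17) gives $V_{p_0,K}\le15r^2$. By (9), $\|a^+-p_0\|\le\sqrt{30}\,r+\varepsilon\le R/2$. □

**Theorem 3.1** *Let $F$ be monotone and $L$-Lipschitz on $C$, and let $C^*$ be weakly sharp with modulus $\alpha$. Suppose that the width is at most $\gamma$, that $\operatorname{dist}(x_0,C^*)\le D$ with $\kappa=LD/\alpha\ge16$, and that the noise in each evaluation is conditionally $\preceq\sigma$. Then the smoothed extragradient method returns a point of $C^*$ with probability at least $1-\delta$. It performs $O(\kappa)$ iterations, and the number of evaluations is*
$$O\Big(\kappa+\frac{\sigma^2}{\alpha^2}\Big(\gamma^2+\ln\frac{\ln\kappa}\delta\Big)\ln\kappa\Big).$$

*Proof* Initially $\Phi_p(x_0,0)=\frac12\|x_0-p\|^2$, so (16) holds. We follow the method as long as the conclusions of Lemma 3.3 hold.

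In the first part, $a$ is fixed and $R$ increases. Lemma 3.3(a) therefore gives (16) for the next stage. The stage of order $J$ has $R\ge D\ge\operatorname{dist}(a,C^*)$.

Suppose that a stage of the second part starts with (16) and $\operatorname{dist}(a,C^*)\le R$. By Lemma 3.3(b), the new anchor satisfies $\operatorname{dist}(a^+,C^*)\le R/2$ and $\|a^+-a\|\le3R/2$. By Lemma 3.3(a),
$$\Phi_p(u,t)\le\tfrac{47}2R^2+10\|a^+-p\|^2\le100\big((R/2)^2+\|a^+-p\|^2\big).$$
Both hypotheses thus pass to the next stage. After the stage of order $0$, we have $\operatorname{dist}(a,C^*)\le\lambda\alpha/2$.

By Lemma 2.3(a), the error $\zeta$ of the last batch satisfies $h(-\zeta)\le\alpha/8$ with probability at least $1-\delta_0$. Lemma 3.1 then shows that the output lies in $C^*$. There are $2J+1$ stages, so the total failure probability is at most $(4J+3)\delta_0=\delta$.

The number of iterations is at most $21(2^{J+1}+2^{J+2})\le1008\kappa$. A stage uses $2Km\le2K+42m^*$ evaluations. The total is $O(\kappa+Jm^*)$, as stated. □

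**Remark 3.1** Only ordinary projections are needed. The mean of $M$ independent copies of $P_C(u+t\xi)$ lies in $C$. Its distance to $\Pi_t(u)$ has expectation at most $t\sqrt{n/M}$ and is a $(t/\sqrt M)$-Lipschitz function of the Gaussian sample. Every smoothing radius in the method is at most $2\kappa\varepsilon$. By Gaussian concentration, a sample size $M=O(\kappa^2(n+\ln(\kappa/\delta)))$ makes all $O(\kappa)$ approximations valid with probability at least $1-\delta$. This implementation fails with probability at most $2\delta$ and uses no further evaluations of $F$.

## 4 Restarted method

In Theorem 3.1, the term $\ln(1/\delta)$ is multiplied by $\ln\kappa$. A stopping test removes this factor. Put
$$m=1+\Big\lfloor\frac{64\sigma^2}{\alpha^2}\Big(\gamma+\sqrt{2\ln(4/\delta)}\Big)^2\Big\rfloor$$
and repeat the following round until it stops.

1. Run the method of Sect. 3 from $x_0$ with confidence parameter $1/4$, and call its output $z$.
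2. Compute $\hat F=\hat F_m(z)$ and $z^+=P_C(z-\lambda\hat F)$.
3. If $\lambda\langle\hat F,z-z^+\rangle-\frac12\|z-z^+\|^2<\frac14\lambda^2\alpha^2$, stop and return $z^+$.

**Theorem 4.1** *Under the assumptions of Theorem 3.1, the restarted method returns a point of $C^*$ with probability at least $1-\delta$. Its expected number of evaluations is bounded by (1).*

*Proof* The tested quantity equals
$$\mathcal R=\max_{x\in C}\big\{\lambda\langle\hat F,z-x\rangle-\tfrac12\|z-x\|^2\big\}.$$
Call a round *good* if $h(F(z)-\hat F)\le\alpha/8$. By Lemma 2.3(a), this has conditional probability at least $1-\delta/4$. Consider a good round.

If $z\in C^*$, then (4) gives $\langle\hat F,z-x\rangle\le\frac\alpha8\|z-x\|$ on $C$. Thus $\mathcal R\le\lambda^2\alpha^2/128$, and the method stops.

If $d=\operatorname{dist}(z,C^*)>\lambda\alpha/2$, let $p=P_{C^*}(z)$. Monotonicity, (4) and Lemma 2.1 give
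$$\langle\hat F,z-p\rangle\ge\tfrac78\ell_p(z)-\tfrac18\alpha d\ge\tfrac34\alpha d .$$
The choice $x=z-\frac{\lambda\alpha}{2d}(z-p)$ shows that $\mathcal R\ge\frac14\lambda^2\alpha^2$, so the method does not stop. Hence stopping in a good round implies $d\le\lambda\alpha/2$, and then $z^+\in C^*$ by Lemma 3.1.

Each round stops with conditional probability at least $1/4$, also for the implementation in Remark 3.1. The expected number of rounds is therefore at most $4$, and the probability that some round is not good is at most $\delta$. By Theorem 3.1 and the choice of $m$, each round costs at most (1). □

**Remark 4.1** If $F$ is constant, then $L$ can be taken arbitrarily small, and Lemma 3.1 applies at $a=x_0$ with $\lambda=2D/\alpha$. One projection and $O(1+\sigma^2\alpha^{-2}(\gamma^2+\ln(1/\delta)))$ evaluations then suffice. This is the noisy form of the one-step example of Trinh et al. (2022). The next section shows that general monotone operators are strictly harder.

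## 5 Lower bound for arbitrary methods

In this section, a method knows $C$, chooses its evaluation points in $C$ adaptively, may randomize, and decides when to stop. Its other computations are free. The noise vectors are independent with law $N(0,\sigma^2I)$.

Let $k\ge7$, $d\ge k^6$ and $r_i=6^{-i}$. Let $\Delta_d$ be the unit simplex in $\mathbb R^d$, with vertices $\mathbf e_1,\dots,\mathbf e_d$, and put
$$C=r_1\Delta_d\times\dots\times r_k\Delta_d .$$
The diameter of $C$ is at most $1$. For $v\in\{1,\dots,d\}^k$ and $x=(x^1,\dots,x^k)$, set
$$\mu_i(x)=x^i_{v_i}/r_i,\qquad s_i(x)=r_i(1-\mu_i(x)).$$
Let $x_v^*$ be the vertex at which all $\mu_i$ equal $1$. Define
$$\Gamma(s,t)=\int_2^3\max\{\omega s,s+t\}\,d\omega,\qquad f_{k+1}=r_{k+1},\qquad f_i=\Gamma(s_i,f_{i+1}),\qquad F_v=\nabla f_1 .$$

The function $\Gamma$ is convex, positively homogeneous and nondecreasing in each variable, so $f_1$ is convex. For $s\ge0$ and $t>0$, let $\rho$ be the point of $[1,2]$ nearest to $t/s$, with $\rho=2$ if $s=0$. Direct integration gives $\partial_s\Gamma=3-\rho^2/2$ and $\partial_t\Gamma=\rho-1$. Let $\rho_i$ be this value for the pair $(s_i,f_{i+1})$. The $i$th block of $F_v$ is then $-\pi_i\mathbf e_{v_i}$, where
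$$\pi_i=\Big(3-\frac{\rho_i^2}2\Big)\prod_{l<i}(\rho_l-1)\in\Big[0,\frac52\Big].\tag{18}$$
If each $\rho_l$ changes by at most $\eta$, then each $\pi_i$ changes by at most $\frac52k\eta$.

From $t\le\Gamma(s,t)\le\frac52s+t$ we get, on $C$,
$$r_{k+1}\le f_{i+1}\le\frac52\sum_{l=i+1}^\infty r_l=\frac{r_i}2.$$
Consequently,
$$\mu_i(x)\le\tfrac12\quad\Longrightarrow\quad\rho_i=1,\quad f_i=\tfrac52s_i,\quad\pi_l=0\ \text{ for }l>i.\tag{19}$$
Say that $x$ *reaches level $j$* if $\mu_i(x)>1/2$ for all $i<j$. By (19), only such points can reveal anything about $v_j$.

**Lemma 5.1**

(a) *The operator $F_v$ is monotone and $150k^26^k$-Lipschitz on $C$. Its solution set is $\{x_v^*\}$, which is weakly sharp with modulus $1/2$.*

(b) *Let $F^0$ be the gradient obtained by replacing $f_j$ with the constant $\frac52r_j$, so that $F^0$ depends only on $v_1,\dots,v_{j-1}$. Then $F_v(x)=F^0(x)$ if $x$ does not reach level $j$, and for every $x\in C$,*
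$$\|F_v(x)-F^0(x)\|^2\le7+25k^3\mu_j(x).\tag{20}$$

*Proof* (a) Monotonicity follows from convexity. As in (18), each $f_{i+1}$ is $\frac52\sqrt k$-Lipschitz. We have $\rho_i=\max\{1,f_{i+1}/\tilde s_i\}$, where $\tilde s_i=\max\{s_i,f_{i+1}/2\}$. The function $\tilde s_i$ is $\frac54\sqrt k$-Lipschitz and at least $r_{k+1}/2$, and $f_{i+1}/\tilde s_i\le2$. Hence $\rho_i$ is Lipschitz with constant $10\sqrt k/r_{k+1}$. It follows that $F_v$ is Lipschitz with constant
$$\sqrt k\cdot\tfrac52k\cdot10\sqrt k\,6^{k+1}=150k^26^k.$$
At $x_v^*$ all $\pi_i$ equal $1$, so
$$\langle F_v(x_v^*),x-x_v^*\rangle=\sum_is_i(x)\ge\|x-x_v^*\|/\sqrt2 .$$
With monotonicity, this gives uniqueness, weak sharpness and (2).

(b) For $i<j$, implication (19) holds for the modified recursion too. This proves the first assertion.

Write $\mu=\mu_j(x)$, and mark the modified quantities with the superscript $0$. If $\mu>1/2$, then (18) bounds the left side of (20) by $25k/4$, which suffices. If $\mu\le1/2$, then (19) gives $f_j=(1-\mu)f_j^0$. Since $\Gamma$ is nondecreasing and homogeneous, $(1-\mu)f_l^0\le f_l\le f_l^0$ for all $l\le j$. Thus $|\rho_l-\rho_l^0|\le2\mu$ and $|\pi_l-\pi_l^0|\le5k\mu$ for $l<j$. Block $j$ contributes at most $25/4$, and the later blocks vanish. The sum is at most $25/4+25k^3\mu^2$. □

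**Theorem 5.1** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $L,D,\alpha,\sigma>0$, $\kappa=LD/\alpha\ge\kappa_0$, $n\ge(\ln\kappa)^7$ and $0<\delta\le1/4$. There exist a product of scaled simplices $C\subset\mathbb R^n$ of diameter at most $D$ and a finite family of monotone $L$-Lipschitz operators on $C$ such that:*

(a) *each problem has a unique solution, is weakly sharp with modulus $\alpha$, and has width at most $\sqrt{2\ln n}$;*

(b) *any method that solves each problem exactly with probability at least $1-\delta$ uses, on one of them, an expected number of evaluations of at least*
$$c\,\frac{\sigma^2}{\alpha^2}\Big(\ln n\,\ln\kappa+\ln\frac1\delta\Big).$$

*Proof* Let $k$ be the largest integer with $300k^26^k\le\kappa$, and let $d=\lfloor n/k\rfloor$. For large $\kappa_0$, we have $7\le k\le\ln\kappa$, and $k$ is of order $\ln\kappa$. Also $d\ge k^6>2^{16}$ and $d^2\ge n$.

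Embed the set above in $\mathbb R^n$, multiply it by $D$, and use the operators $x\mapsto2\alpha F_v(x/D)$. These are $L$-Lipschitz, and Lemmas 5.1(a) and 2.2(a) give (a). After undoing the scaling, we may work with $F_v$ and the noise level $\sigma_0=\sigma/(2\alpha)$.

Choose $v$ uniformly at random, and let $T$ be the number of evaluations. We may assume that $T$ is almost surely finite and that the output lies in $C$. For the analysis, let the method continue after stopping by evaluating at its output forever. Put $m=\lceil\sigma_0^2\ln d/500\rceil$. Let $I_j$ consist of the first $m$ evaluation points that reach level $j$, counted with repetitions, or of all such points if there are fewer. We claim that
$$\mathbb P(E_j)\le\frac14,\qquad\text{where }E_j=\Big\{\sum_{x\in I_j}\mu_j(x)\ge\frac m{k^3}\Big\}.\tag{21}$$

Fix all $v_i$ with $i\ne j$. We compare two further joint laws of $v_j$ and the run.

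Under $\mathbb P^0$, every answer has mean $F^0(x)$. The run is then independent of $v_j$. For each $x$, the values $\mu_j(x)$ for the $d$ choices of $v_j$ add up to $1$. Hence, for a given run, at most $k^3$ choices make $E_j$ true. So $\mathbb P^0(E_j)\le k^3/d\le d^{-1/2}$.

Under $\mathbb P'$, the answer at $x$ has mean $F_v(x)$ if $x$ is among the first $m-1$ members of $I_j$ and the running sum of $\mu_j$ over $I_j$, including $x$, is below $m/k^3$. All other answers have mean $F^0(x)$. By Lemma 5.1(b), this run has the same law as the true run until $E_j$ is decided. Thus $\mathbb P'(E_j)$ is the true probability of $E_j$, given the fixed entries of $v$.

By (20), the squared differences between the means under $\mathbb P'$ and $\mathbb P^0$ add up to at most $7(m-1)+25m\le57(m-1)$ if $m\ge2$. They add up to $0$ if $m=1$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P'\|\mathbb P^0)\le\frac{57(m-1)}{2\sigma_0^2}\le\frac{\ln d}{16}.$$
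Data processing gives
$$\mathbb P'(E_j)\ln\frac1{\mathbb P^0(E_j)}\le\mathrm{KL}(\mathbb P'\|\mathbb P^0)+\ln2\le\frac{\ln d}8.$$
This proves (21).

Suppose that the output is $x_v^*$ and that $E_j$ fails. This has probability at least $1/2$. Since $x_v^*$ reaches every level, $I_j$ has $m$ members. Fewer than $2m/k^3$ of them have $\mu_j>1/2$, so at least $m/2$ have $\mu_j\le1/2$. These points differ from $x_v^*$, so they were evaluated before stopping. They reach no level beyond $j$, so none is counted for two values of $j$. Therefore
$$\mathbb ET\ge\frac{km}4\ge\frac{\sigma_0^2\,k\ln d}{2000}.$$

Finally, add to the family the two constant operators with values $F_v(x_v^*)$ and $F_{v'}(x_{v'}^*)$, where $v$ and $v'$ differ in one entry. After scaling, they also satisfy (a). Their solutions differ, and each evaluation contributes $1/\sigma_0^2$ to the relative entropy between the two runs. The chain rule up to the stopping time and data processing give, for either operator,
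$$\frac{\mathbb ET}{\sigma_0^2}\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac14\ln\frac1\delta .$$
The larger of the two lower bounds is at least half their sum, which proves (b). □

Let $T^*$ be the least worst-case expected number of evaluations needed to find an exact solution with probability at least $1-\delta$. The worst case is taken over all dimensions and all problems satisfying the assumptions of Theorem 3.1 with given $L,D,\alpha,\sigma,\gamma$.

**Corollary 5.1** *Let $\kappa\ge\kappa_0$, $\gamma^2\ge16\ln\ln\kappa$ and $0<\delta\le1/4$. Then, with absolute constants $c_1,c_2>0$,*
$$c_1\mathcal N\le T^*\le c_2(\kappa+\mathcal N),\qquad\text{where }\ \mathcal N=\frac{\sigma^2}{\alpha^2}\Big(\gamma^2\ln\kappa+\ln\frac1\delta\Big).$$
*In particular, $T^*$ is of order $\mathcal N$ whenever $\mathcal N\ge\kappa$. The same estimates hold with $\ln n$ in place of $\gamma^2$ for problems on polyhedra in $\mathbb R^n$, $n\ge(\ln\kappa)^7$, that have a unique solution at which the active constraints are linearly independent.*

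*Proof* The upper bounds follow from Theorem 4.1 and Lemma 2.2(a). For the first lower bound, apply Theorem 5.1 with $n=\lfloor e^{\gamma^2/2}\rfloor\ge(\ln\kappa)^7$. For the second, note that the active constraints at a vertex of a product of simplices are linearly independent. □

## 6 Illustration

We close by showing that Theorem 3.1 cannot be obtained through a better analysis of the classical methods, whatever batch sizes they use.

**Example 6.1** Let $C=\Delta_n$, $F\equiv-\mathbf e_1$ and $x_0=\mathbf e_2$, with $N(0,\sigma^2I)$ noise. We regard $F$ as an $L$-Lipschitz operator for a given $L\ge4$. The solution is $\mathbf e_1$, and we can take $\alpha=1/2$, $D=2$, $\kappa=4L$ and $\gamma=\sqrt{2\ln n}$. For $n\ge\kappa$ and fixed $\delta$, Theorem 3.1 gives the exact solution after $O(\kappa+\sigma^2\ln n\ln\kappa)$ evaluations.

In the extragradient and Popov methods, the main sequence has the form
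$$x_{k+1}=P_C\big(x_k-\lambda_k\hat F_{m_k}(y_k)\big),\qquad0<\lambda_k\le1/L .$$
We allow $\lambda_k$ and $m_k$ to be chosen adaptively before the batch is drawn. We show that, with probability tending to $1$ as $n\to\infty$, these iterates stay at distance at least $1/2$ from the solution during the first
$$T=\min\Big\{n^{1/10},\ \frac{\kappa\,\sigma^2\ln n}{1600}\Big\}$$
evaluations.

Put $b=\sqrt{\ln n}$ and $s_k=\lambda_k\sigma/\sqrt{m_k}$. There are independent standard Gaussian vectors $\xi_k$ such that
$$x_{k+1}=(x_k+\lambda_k\mathbf e_1+s_k\xi_k-\vartheta_k\mathbf 1)_+,$$
where the number $\vartheta_k$ makes the coordinates add up to $1$. By Gaussian tail estimates and a union bound, the following hold for all $k\le n^{1/10}$ with probability tending to $1$:

- the first coordinate of $\xi_k$ is at most $b/2$;
- every coordinate of $\xi_k$ is at least $-2b$;
- at least $\sqrt n$ coordinates of $\xi_k$ exceed $0.9b$.

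On this event $\vartheta_k\ge-2s_kb$, so one step increases the first coordinate by at most $\lambda_k+\frac52s_kb$. There are three cases.

1. If $s_kb\le4\lambda_k$, the increase is at most $11/L$. Such a step uses $m_k\ge\sigma^2\ln n/16$ evaluations.
2. If $4\lambda_k<s_kb\le8/\sqrt n$, the increase is at most $22/\sqrt n$.
3. If $s_kb>\max\{4\lambda_k,8/\sqrt n\}$, then $\vartheta_k>\frac34s_kb$. Otherwise the coordinates of $x_{k+1}$ would add up to at least $0.15\sqrt n\,s_kb>1$. Hence the first coordinate does not increase.

During the first $T$ evaluations, the first coordinate is therefore at most
$$\frac{176\,T}{L\sigma^2\ln n}+\frac{22\,T}{\sqrt n}\le0.44+22n^{-2/5},$$
which is below $1/2$ for large $n$. In high dimension, the classical iterations thus pay the noise cost $\sigma^2\ln n$ at least a constant times $\kappa$ times. The smoothed method pays it $O(\ln\kappa)$ times, and by Theorem 5.1 no method can do better in the worst case.
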